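# How Isometric Must an Encoder Be? A Polylogarithmic Threshold for Latent Diffusability

Claude

*Autonomous unpublished manuscript*

## Abstract

Encoders that preserve distances are expected to preserve diffusability. We determine how accurate the preservation must be, up to the exponent of a logarithm, for standard Gaussian data and $(1+\delta)$-bi-Lipschitz encoders of $\mathbb R^d$. If $\delta\le c/\log^2 d$, every such encoder preserves the denoising resistance up to a factor $1+o(1)$, at all noise levels and with no curvature assumption. If $\delta\ge C/\log d$, there are smooth, nearly flat encoders that inflate the denoising resistance and the Fisher Information Rate (FIR) by a power of $d$. For fixed $\delta$, the resistance can reach order $d^{3/2}$, the maximum for any distribution. If one-way functions exist, distortion $C/\log d$ also suffices to make the latent score intractable while the encoder and decoder remain efficient. Both failures follow from a universality theorem: a near-isometry can hide coordinates from Gaussian noise and replace them by a scaled copy of any Lipschitz image of the Gaussian.

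## 1 Introduction

A latent diffusion model is trained on the output of an encoder [23], and its quality depends on that encoder in ways that reconstruction error does not explain [25]. One proposed remedy is to make the encoder preserve distances [14].

Gu, Mardani, Lee, Zou and Lerman [6] gave this remedy an information-theoretic basis. They measure diffusability by the *denoising resistance*, the derivative of the minimum mean squared error (MMSE) in the noise variance $\tau$. Its second-order part is the FIR. They bound the change in FIR by four penalties: compression, tangential distortion, encoder curvature and manifold curvature.

Their nonlinear bounds concern data localized to a ball of radius $O(\sqrt\tau)$, and the constants depend on the dimension. A posterior in dimension $d$, however, typically spreads over distances of order $\sqrt{d\tau}$. The motivating question therefore remains: **does preserving geometry preserve diffusability in high dimension?**

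We study this question for standard Gaussian data and encoders $\mathbb R^d\to\mathbb R^d$. There is no compression, no manifold curvature and no difficulty in the data, so any failure is caused by the encoder. The paper makes three contributions.

1. **Universality.** Up to scaling, the denoising problem of any Lipschitz image of a Gaussian occurs inside a near-isometric encoding of Gaussian data (§3.1).
2. **Failure above $1/\log d$.** The FIR can grow by a power of $d$ while all four penalties are polynomially small on the data (§3.2). The latent score can also be cryptographically hard (§3.3).
3. **Stability below $1/\log^2 d$.** Distortion alone then controls the denoising resistance, globally and uniformly in the noise level (§3.4).

The range between $1/\log^2 d$ and $1/\log d$ is left open. Earlier work is discussed in Appendix A.

## 2 Background

**Denoising Resistance and FIR.** Let $X,Z\sim\mathcal N(0,I_d)$ be independent, and set
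$$U=E(X),\qquad Y=U+\sqrt\tau Z,\qquad J_\tau=\tau^{-1}\operatorname{Cov}(U\mid Y).$$
The matrix $J_\tau$ is the Jacobian of the denoiser $\mathbb E[U\mid Y]$. If $p_\tau$ is the density of $Y$, Tweedie's formulas give $\mathbb E[U\mid Y]=Y+\tau\nabla\log p_\tau(Y)$ and $\tau\nabla^2\log p_\tau=J_\tau-I$. The denoising resistance and FIR of [6] are therefore
$$\rho_E(\tau):=\frac{d}{d\tau}\mathrm{MMSE}(\tau)=\mathbb E\|J_\tau\|_F^2,\qquad \mathcal R_E(\tau)=\tau^{-2}\,\mathbb E\|I-J_\tau\|_F^2. \tag{1}$$
For the identity encoder, $J_\tau=I/(1+\tau)$ and both quantities equal $\rho_0(\tau):=d/(1+\tau)^2$.

**Distortion.** An encoder $E:\mathbb R^d\to\mathbb R^d$ has *distortion* $\delta$ if
$$(1+\delta)^{-1}|x-x'|\le|E(x)-E(x')|\le(1+\delta)|x-x'|\quad\text{for all }x,x'.$$
By invariance of domain such a map is a bijection. Its inverse, the decoder, has the same distortion.

**Standard Tools.** The letters $c,C$ denote positive absolute constants. Unmarked norms of matrices and derivatives are operator norms. A *replica* is a conditionally independent sample $X'$ from the posterior of $X$ given $Y$, so $(X',Y)$ has the law of $(X,Y)$. We use the following facts.

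- **I-MMSE [7].** We have $\frac{d}{ds}I(X;\sqrt sU+Z)=\frac12\operatorname{mmse}(U\mid\sqrt sU+Z)$, also conditionally on side information. Hence this information lies between $\frac s2\operatorname{mmse}$ and $\frac s2\mathbb E|U|^2$.
- **Fano.** An event of probability at most $p$ under the product of the marginals of $(b,b')$ has joint probability at most $(I(b;b')+\log2)/\log(1/p)$.
- **Change of measure.** Cauchy–Schwarz with the Hellinger distance gives
$$|\mathbb E_P\varphi-\mathbb E_Q\varphi|\le C\,\mathrm{KL}(P\|Q)^{1/2}\big(\|\varphi\|_{L^2(P)}+\|\varphi\|_{L^2(Q)}\big). \tag{2}$$

## 3 Analysis of Diffusability under Near-Isometries

This section states the results and explains their mechanisms. The proofs are in Appendix B.

### 3.1 Implanting a Distribution with a Near-Isometry

Write $X=(B,A)\in\mathbb R^m\times\mathbb R^{mn}$, grouped into blocks $(B_j,A_j)\in\mathbb R\times\mathbb R^n$. For a map $G$ of $\mathbb R^{1+n}$, let $G^{\oplus m}$ apply $G$ to every block. We call the first $m$ output coordinates the *slot*.

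**Theorem 3.1 (Implantation).** *There is an absolute constant $C_0$ with the following property. Let $\delta\in(0,\frac12]$, $\omega\ge C_0$ and $n\ge\omega^8e^{C_0/\delta}$. There is a smooth diffeomorphism $G$ of $\mathbb R^{1+n}$ such that, for every $m$ and every $(\delta/4)$-Lipschitz $F:\mathbb R^m\to\mathbb R^m$, the encoder*
$$E(X)=G^{\oplus m}(X)+(F(B),0)$$
*satisfies the following for all $\tau\in(0,1]$.*

1. *$E$ has distortion $\delta$. Moreover $\|D^2G\|\le C/\omega$ everywhere, and $\|DG^\top DG-I\|\le1/\omega$ outside a set of Gaussian measure $Ce^{-c\omega^2}$.*
2. *With $Z_1,Z_2$ standard Gaussian and independent of each other and of $B$,*
$$\mathrm{TV}\Big((B,Y),\ \big(B,\ F(B)+\sqrt\tau Z_1,\ \sqrt{1+\tau}\,Z_2\big)\Big)\le\frac{C\sqrt m}{\omega\tau}.$$
3. *$\mathbb E|U^{\rm slot}-F(B)|^2\le Cm/\omega^2$, and $I(B;Y)\le2\mathbb E|F(B)|^2/\tau+Cm/(\omega\tau)^2$.*

The encoder is invertible, yet the noisy latent behaves as if $B$ had been replaced by $F(B)$. The map $F$ need not be injective.

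**Geometric Interpretation.** In each block, $G$ makes a quarter turn that exchanges the coordinate $b$ with a high-frequency statistic $f(a)$ of the other coordinates. The level sets of $f$ have curvature about $\omega/\sqrt n$, so the turn is almost rigid. Noise displaces $a$ by $\sqrt{n\tau}$, far more than the radius of curvature, and erases what is stored in $f$. The freed coordinate can then carry something else.

### 3.2 Blow-Up of the Fisher Information Rate

**Theorem 3.2 (FIR Blow-Up).** *Let $\delta\in(0,\frac12]$, $\varepsilon=e^{-1/\delta}$ and $d\ge e^{C/\delta}$. There is a smooth encoder $E$ of $\mathbb R^d$ with distortion $\delta$ such that:*

1. *$\|D^2E\|\le\varepsilon$ everywhere, and $\|DE(X)^\top DE(X)-I\|\le\varepsilon$ with probability at least $1-de^{-1/\varepsilon}$.*
2. *At some $\tau\in[e^{-C/\delta},1]$,*
$$\min\{\rho_E(\tau),\mathcal R_E(\tau)\}\ge e^{-C/\delta}d^{3/2}.$$
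3. *At some noise level in the same range, every map $\widehat U$ with $\mathbb E|\widehat U(Y)-\mathbb E[U\mid Y]|^2\le e^{-C/\delta}d$ has Lipschitz constant at least $e^{-C/\delta}\sqrt d$.*

Take $\delta=4C/\log d$. The compression and manifold curvature penalties of [6] vanish. The tangential distortion at typical data points and the encoder curvature are at most $d^{-c}$. Nevertheless, the latent FIR exceeds the data FIR by a factor $d^{1/4}$. The local bounds of [6] therefore have no dimension-free global counterpart.

The blow-up comes from a first-order phase transition. For fixed $\delta$, the MMSE changes by order $d$ within a noise window of width $O(d^{-1/2})$.

### 3.3 Hardness of the Latent Score

Circuits below are Boolean and read their input rounded to polynomially many bits. They may depend arbitrarily on the encoder and the noise level.

**Theorem 3.3 (Score Hardness).** *Assume there are one-way functions secure against polynomial-size circuits, and fix $\gamma\in(0,1)$. There are encoders $E_d$ of distortion $O(1/(\gamma\log d))$ and noise levels $\tau_d\in[1/d,1]$ such that:*

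1. *$E_d$ and $E_d^{-1}$ can be evaluated to any inverse-polynomial accuracy in polynomial time.*
2. *Every polynomial-size circuit family $\hat s_d$ satisfies, for all large $d$,*
$$\tau_d\,\mathbb E\big|\hat s_d(Y)-\nabla\log p_{\tau_d}(Y)\big|^2\ge d^{1-\gamma}.$$

For comparison, the zero function has error at most $d$, and the data-space score is linear. The obstruction concerns representation, so more training data cannot remove it.

### 3.4 Stability below the Threshold

**Theorem 3.4 (Global Stability).** *Let $d\ge C$, and let $E$ be any encoder of $\mathbb R^d$ with distortion $\delta\le c/\log^2d$. Put $\eta=\delta\log d+1/d$. Then, for every $\tau>0$,*
$$\mathbb E\|(1+\tau)J_\tau-I\|_F^2\le C\eta^2d.$$
*Consequently,*
$$\Big|\sqrt{\rho_E(\tau)/\rho_0(\tau)}-1\Big|\le C\eta,\qquad\Big|\sqrt{\mathcal R_E(\tau)/\rho_0(\tau)}-1\Big|\le C\eta/\tau.$$

No smoothness is assumed, so piecewise linear encoders are covered. The posteriors need not be log-concave.

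The proof has three parts. A rigidity lemma reduces $E$ to a small Lipschitz perturbation of a rotation. A spectral estimate shows that the posterior Langevin dynamics relaxes quickly near the true signal. This alone would allow a posterior made of many isolated clusters, and an area argument excludes that possibility.

Two features of the constructions cannot be improved.

**Proposition 3.5 (Optimality).**

1. *Every law on $\mathbb R^d$ with finite second moment has denoising resistance at most $Cd^{3/2}$ at every noise level.*
2. *If $d\ge2$ and $E$ has distortion $\delta\le c/\log d$, then $\operatorname{Cov}(E(X))\succeq I/2$. Hence emptying even one coordinate, as Theorem 3.1 does with $F=0$, requires $d\ge e^{c/\delta}$.*

## 4 Conclusions

Even for Gaussian data, no fixed tolerance on distortion and curvature guarantees diffusability in all dimensions. A tolerance on distortion that decays polylogarithmically does preserve the denoising resistance, and curvature control is then unnecessary. Since decoders have the same distortion, the examples also show that a near-isometry can turn an intractable denoising problem into a Gaussian one.

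The examples are worst-case constructions with large constants, and we do not claim that training produces them. The stability theorem covers Gaussian data and equal dimensions only. We expect the exact threshold to have order $1/\log d$, but have not proved this.

# Appendix

Appendix A places the results in the literature, and Appendix B proves them.

## A Related Works

**Geometry and Gaussian Channels.** The closest work is [6]. Aishwarya and Li [1] proved that contractions decrease entropy along the heat flow. It follows that a near-isometry preserves mutual information up to a small change of noise level. Theorem 3.2 shows that this stability does not pass to the second derivative, even for a Gaussian input.

**Hard Denoising Problems.** Phase transitions as obstacles to diffusion are studied in [5]. Montanari and Vu [17] give distributions that are easy to sample but conjecturally hard to denoise. Cryptographic lower bounds are known for learning scores from samples [22] and for posterior sampling [8]. In these works the distribution or the measurement is chosen to be hard. Here it must be a globally near-isometric image of the Gaussian.

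Pareek and Risteski [20] show that inference is tractable for strongly invertible generators at small noise and can be hard for non-invertible ones. Theorem 3.3 shows that strong invertibility does not suffice at intermediate noise. Nonlinear Gaussian posteriors are also studied in [2, 19].

**Sources of Techniques.** The slow turn in Theorem 3.1 is John's logarithmic spiral [11], and the oscillating statistic is in the spirit of Nash's corrugations [18]. That $\delta\log d$ governs the approximation of near-isometries by rigid motions is due to Matoušková [15] and Kalton [12]. Lemma B.2 is a Lipschitz version of Kalton's bound.

The code in Lemma B.1 uses random Fourier features [21] to produce Shannon's threshold effect [24], which we analyze through an overlap gap [4]. The stability proof uses a resolvent decomposition as in [13], the Witten Laplacian [10], Combes–Thomas weights [3] and the idea of area theorems [16].

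## B Supplementary Derivations and Proofs

### B.1 Proof of Theorem 3.1 (Implantation)

**Step 1: The vector field.** On $\mathbb R\times\mathbb R^n$ define
$$f(a)=\frac{\sqrt2}{\omega\sqrt n}\sum_{i=1}^n\sin(\omega a_i),\qquad\ell=\sqrt{b^2+f(a)^2},\qquad u_0(b,a)=\big(-f(a),\,b\nabla f(a)\big).$$
Then $|\nabla f|\le\sqrt2$, $\|D^2f\|\le2\omega/\sqrt n$ and $\|D^3f\|\le2\omega^2/\sqrt n$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For a small absolute constant $c_0$, put
$$\theta(\ell)=\tfrac\pi2\,\chi\big(c_0\delta\log(\ell/\omega)\big),\qquad u=\theta(\ell)\,u_0.$$
Let $G$ be the time-one flow of $u$.

For $C_0$ large, $\ell\omega^3/\sqrt n\le c_0\delta$ on the support of $\theta$. There the matrix
$$Du_0=\begin{pmatrix}0&-\nabla f^\top\\ \nabla f&bD^2f\end{pmatrix}$$
has norm at most $2$, and its symmetric part has norm at most $2c_0\delta/\omega^2$. On the same set,
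$$|u_0|\le\sqrt2\,\ell,\qquad\|D^2u_0\|\le C/\omega,\qquad|\nabla\ell|\le\sqrt2,\qquad\|D^2\ell\|\le C/\ell.$$
Also $\ell|\theta'|+\ell^2|\theta''|\le Cc_0\delta$, and $\theta$ is constant for $\ell\le\omega$. Hence, for small $c_0$,
$$\|\operatorname{sym}Du\|\le\delta/4,\qquad\|Du\|\le C,\qquad\|D^2u\|\le C/\omega.$$
By Gronwall's inequality, $G$ changes all distances by factors in $[e^{-\delta/4},e^{\delta/4}]$, and $\|D^2G\|\le C/\omega$. Adding a $(\delta/4)$-Lipschitz map to $G^{\oplus m}$ gives distortion $\delta$.

**Step 2: A quarter turn.** Let $(b,a)$ be standard Gaussian, let $(b_t,a_t)$ be its trajectory, and let $\ell$ denote the initial radius. Along the flow $|\dot\ell_t|\le\pi\ell_t$. So on the event $\ell\le\omega/24$ we have $\theta=\pi/2$ throughout.

This event has probability at least $1-Ce^{-c\omega^2}$, since $f$ is centered and $\sqrt2$-Lipschitz. On it, $\|\operatorname{sym}Du\|\le C/\omega^2$ along the trajectory. This completes part 1.

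On the same event $|a_t-a|\le C\ell$, so $|\nabla f(a_t)-\nabla f(a)|\le C\ell/\omega$. Put $\epsilon_1=\big||\nabla f(a)|^2-1\big|+\ell/\omega$. Then
$$\frac d{dt}\big(b_t+if(a_t)\big)=\frac{i\pi}2\big(b_t+if(a_t)\big)+O(\ell\epsilon_1),$$
and therefore $b_t=b\cos(\pi t/2)+O(|f(a)|+\ell\epsilon_1)$. Integrating $\dot a_t=\frac\pi2b_t\nabla f(a_t)$ gives
$$G(b,a)=\big(0,\ a+b\nabla f(a)\big)+\mathbf e,\qquad|\mathbf e|\le C(|f(a)|+\ell\epsilon_1).$$

Off the event, $|G(b,a)-(b,a)|\le C\ell$, so $|\mathbf e|\le C\ell\le C\ell^2/\omega$. We have $\mathbb Ef(a)^2\le2/\omega^2$ and $\mathbb E\ell^4\le C$. The variable $|\nabla f|^2-1=n^{-1}\sum_i\cos(2\omega a_i)$ has $L^4$ norm at most $C/\omega$. Thus
$$\mathbb E|\mathbf e|^2\le C/\omega^2. \tag{3}$$

**Step 3: Noise erases the stored coordinate.** Let $\xi,z$ be independent standard Gaussian scalars, and let $y_t=\xi+t\cos(\omega\xi)+\sqrt\tau z$. With $h=t\cos(\omega\xi)/\sqrt\tau$, the likelihood ratio of $y_t$ against $y_0$ is $\mathbb E[e^{hz-h^2/2}\mid y_0]$.

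Given $y_0$, the variable $\xi$ is Gaussian with variance $\sigma^2=\tau/(1+\tau)\ge\tau/2$. Hence
$$\big|\mathbb E[ze^{i\omega\xi}\mid y_0]\big|\le\big(|\mathbb E[z\mid y_0]|+\omega\sigma\big)e^{-\omega^2\sigma^2/2},$$
which gives $\|\mathbb E[hz\mid y_0]\|_2\le C|t|/(\omega\tau)$. If $t^2\le\tau$, then also $\|e^{hz-h^2/2}-1-hz\|_2^2\le t^4/\tau^2$. Bounding KL by $\chi^2$ yields
$$\mathrm{KL}(y_t\|y_0)\le Ct^2/(\omega\tau)^2+Ct^4/\tau^2.$$
For $t^2>\tau$, the same bound follows from $\mathrm{KL}\le t^2/(2\tau)$. Take $t=b\sqrt{2/n}$ and sum over the $n$ coordinates:
$$\mathbb E_b\,\mathrm{KL}\Big(\operatorname{Law}\big(a+b\nabla f(a)+\sqrt\tau Z\mid b\big)\,\Big\|\,\mathcal N(0,(1+\tau)I_n)\Big)\le\frac C{(\omega\tau)^2}. \tag{4}$$

**Step 4: Assembling the blocks.** By (3), deleting the errors $\mathbf e$ from all blocks changes the law of $(X,Y)$ by at most $Cm/(\omega^2\tau)$ in KL. Together with (4) and Pinsker's inequality, this proves part 2. The first claim of part 3 follows from (3).

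For the second claim, split the noise into independent halves and write $Y=Y_1+Y_2$. Here $Y_1$ carries the signals $(0,A_j+B_j\nabla f(A_j))$, and $Y_2$ carries $(F(B),0)$ and the errors. They are independent given $X$, so
$$I(B;Y)\le I(B;Y_1)+I(X;Y_2).$$
Bound the first term by (4), and the second by I-MMSE and (3). $\square$

### B.2 Proof of Theorem 3.2 (FIR Blow-Up)

We implant the following code.

**Lemma B.1.** *There is an absolute constant $C_1$ with the following property. For $K\ge2$, $k\ge1$ and $M=\lceil C_1k\log K\rceil$, put $\Lambda=3K\sqrt{M/k}$. There is a smooth $\Phi:\mathbb R^k\to\mathbb R^{2M}$ with $|\Phi|^2=M$, $\|D\Phi\|\le\Lambda$, $\|D^2\Phi\|\le\Lambda^2$, and*
$$|\Phi(b)-\Phi(b')|^2\ge M\quad\text{whenever}\quad2\sqrt k/K\le|b-b'|\le4\sqrt k.$$

*Proof.* Let $\Phi(b)=(e^{iK\langle g_j,b\rangle/\sqrt k})_{j\le M}$ with independent standard Gaussian vectors $g_j$. With probability at least $1-e^{-M/2}$, the matrix with rows $g_j$ has norm at most $3\sqrt M$. This gives the derivative bounds.

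The distance $|\Phi(b)-\Phi(b')|$ depends only on $h=b-b'$. For $h$ in the stated shell, $\mathbb E\cos(K\langle g_j,h\rangle/\sqrt k)\le e^{-2}$. By Hoeffding's inequality, the squared distance is at least $3M/2$ with probability at least $1-e^{-M/200}$. Take a union bound over a $\sqrt k/(15K)$-net of the shell, of size at most $(CK)^k$. The Lipschitz bound extends the estimate to the whole shell. $\square$

**Step 1: The encoder.** Set $t_1=1/(100C_1)$ and $t_2=10^4$. We choose absolute constants in this order: $K$ large, $\varsigma$ small, $C_2$ large. Apply Theorem 3.1 with
$$m=2M,\quad\lambda=\frac{\varepsilon}{16\Lambda^2},\quad F(B)=\lambda\Phi(b),\quad\omega=C_2\varepsilon^{-2},\quad n=\lceil\omega^8e^{C_0/\delta}\rceil,$$
where $b$ now denotes the first $k$ coordinates of $B$.

Choose $k$ maximal subject to $m(n+1)\le d$, and let $E$ be the identity on the remaining coordinates. Then $M\ge e^{-C/\delta}d$, the scale $\lambda$ is comparable to $\varepsilon$, and part 1 follows from Theorem 3.1. The lower bound on $d$ lets us assume that $k$ exceeds any absolute constant.

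Write $\tau=\lambda^2/t$ with $t\in[t_1,t_2+1]$. The slot of $Y/\lambda$ is
$$\Phi(b)+\beta+z/\sqrt t,\qquad z\sim\mathcal N(0,I_m).$$
By part 3 of Theorem 3.1 and the choice of $C_2$,
$$\mathbb E|\beta|^2\le10^{-3}\varsigma^2M,\qquad I(b;Y)\le2tM+k. \tag{5}$$

**Step 2: Replicas are near or far.** Let primes refer to a replica. Its noise $z'$ is standard Gaussian. With $h=\Phi(b')-\Phi(b)$, we have $z'=z-\sqrt t(h+\beta'-\beta)$, so
$$|h+\beta'-\beta|^2=\frac2{\sqrt t}\langle z,h+\beta'-\beta\rangle+\frac{|z'|^2-|z|^2}t. \tag{6}$$
Since $z$ is independent of $b$, the Sudakov–Fernique inequality gives
$$\mathbb E\sup_{|u-b|\le2\sqrt k/K}\langle z,\Phi(u)-\Phi(b)\rangle\le6\sqrt{Mk}.$$
Thus the following hold together on an event $\mathcal G$ of probability at least $0.95$:

- this supremum is at most $600\sqrt{Mk}$;
- $|b|,|b'|\le2\sqrt k$ and $|\beta|,|\beta'|\le\varsigma\sqrt M$;
- $|z|^2$ and $|z'|^2$ are within $\varsigma M$ of $m$.

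On $\mathcal G$, if $|b-b'|\ge2\sqrt k/K$, then $|h|^2\ge M$ by Lemma B.1. Otherwise (6) gives
$$|h|^2\le1200\sqrt{Mk/t_1}+C\varsigma M/t_1\le M/100,$$
by the choices of $K$ and $\varsigma$. Call the replica *near* if $|h|^2\le M/100$ and *far* if $|h|^2\ge M$.

**Step 3: A critical noise level.** At $t=t_1$, (5) gives $I(b;b')\le\frac1{10}k\log K$. Every ball of radius $2\sqrt k/K$ has Gaussian measure at most $(2\sqrt e/K)^k\le K^{-k/2}$. Fano's inequality gives $\mathbb P(|b-b'|\le2\sqrt k/K)\le\frac14$, so $\mathbb P(\text{near})\le0.3$.

At $t=t_2$, on $\mathcal G$ we have $|h|\le(|z|+|z'|)/\sqrt t+2\varsigma\sqrt M\le\sqrt M/10$. Thus $\mathbb P(\text{near})\ge0.95$.

The law of $(X,X')$ is continuous in $t$ in total variation. Hence $\mathbb P(\text{near})=\frac12$ at some $t_*\in[t_1,t_2]$. There $\mathbb P(\text{far})\ge0.45$, and
$$\operatorname{mmse}_{t_*}(\Phi(b))=\tfrac12\mathbb E|h|^2\ge0.225M. \tag{7}$$

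**Step 4: The posterior mass near the truth.** At $t_*$, let $\pi_Y$ be the posterior and define
$$\Gamma=\log\int\exp\Big(-\sqrt M\big(|\Phi(b')-\Phi(b)|-\sqrt M/10\big)_+\Big)\,\pi_Y(dx').$$
Then $-2M\le\Gamma\le0$. Since $\mathbb P(\text{near})=\frac12$, we have $\mathbb P(\Gamma\ge-\log4)\ge\frac13$.

Let $\tilde\pi$ be the normalized measure in this integral, and put $Z'=(Y-E(x'))/\sqrt\tau$. Then
$$|\nabla_b\Gamma|\le\Lambda\sqrt M,\qquad\nabla_Y\Gamma=\tau^{-1/2}\big(\mathbb E_{\pi_Y}Z'-\mathbb E_{\tilde\pi}Z'\big).$$
Since $\mathrm{KL}(\tilde\pi\|\pi_Y)\le2M$, the variational formula for relative entropy gives
$$\tfrac14\mathbb E_{\tilde\pi}|Z'|^2\le2M+\log\mathbb E_{\pi_Y}e^{|Z'|^2/4}.$$
The right side has expectation at most $Cd$, because a replica's noise is standard Gaussian. The Gaussian Poincaré inequality in $(X,Z)$ now gives $\operatorname{Var}\Gamma\le Cd/\varepsilon^2$. By Chebyshev's inequality, for $w=C\sqrt d/\varepsilon$ with $C$ large,
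$$\mathbb P(\Gamma\ge-w)\ge0.999.$$

The lower bound on $d$ makes $w/M$ as small as needed. When $\Gamma\ge-w$, the set $\{|\Phi(b')-\Phi(b)|\le0.12\sqrt M\}$ therefore has posterior mass at least $e^{-w}-e^{-2w}$.

**Step 5: A small extra observation finds the truth.** By sufficiency, observing at parameter $t_*+\Delta$ is equivalent to observing $Y$ together with $Y''=\sqrt\Delta\,U/\lambda+Z''$, where $Z''$ is fresh noise.

Draw $\lceil e^{2w}\rceil$ samples from $\pi_Y$, with codewords $\Phi_j$. Select the codeword $\widehat\Phi$ having the largest inner product with the slot of $Y''$. With probability at least $0.996$:

- some $\Phi_j$ is within $0.12\sqrt M$ of $\Phi(b)$;
- $|\beta|\le\varsigma\sqrt M$;
- $|\langle z'',\Phi_j\rangle|\le3\sqrt{Mw}$ for all $j$, where $z''$ is the slot of $Z''$.

All codewords have the same norm, so on this event
$$|\widehat\Phi-\Phi(b)|^2\le0.0144M+4\varsigma M+12\sqrt{Mw/\Delta}\le0.02M,$$
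provided $\Delta=Cw/M\le1$. The squared error never exceeds $4M$. Hence $\operatorname{mmse}_{t_*+\Delta}(\Phi(b))\le0.04M$.

**Step 6: Conclusion.** Put $\tau_+=\lambda^2/t_*$ and $\tau_-=\lambda^2/(t_*+\Delta)$. By (5), (7) and Step 5, the MMSE of the slot drops by at least $\lambda^2M/10$ from $\tau_+$ to $\tau_-$. The MMSE of the other coordinates cannot increase. Thus
$$\mathrm{MMSE}(\tau_+)-\mathrm{MMSE}(\tau_-)\ge\lambda^2M/10,\qquad\tau_+-\tau_-\le C\lambda^2\Delta.$$
At some intermediate $\tau$, we get $\rho_E(\tau)\ge cM^2/w\ge e^{-C/\delta}d^{3/2}$. By (1), $\tau\sqrt{\mathcal R_E}\ge\sqrt{\rho_E}-\sqrt d$. This proves part 2.

Suppose $\widehat U$ has excess mean squared error at most $\lambda^2M/20$ at $\tau_-$. Since $\mathrm{MMSE}(\tau_+)\le\tau_+d$, its root mean squared errors at $\tau_+$ and $\tau_-$ differ by at least $c\lambda M/\sqrt d$. The inputs $U+\sqrt{\tau_\pm}Z$ differ by at most $C\lambda\Delta\sqrt d$ in $L^2$. Hence $\operatorname{Lip}(\widehat U)\ge cM/(d\Delta)\ge e^{-C/\delta}\sqrt d$, which is part 3. $\square$

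### B.3 Proof of Theorem 3.3 (Score Hardness)

By [9], the assumption gives a polynomial-time map $P:\{\pm1\}^k\to\{\pm1\}^m$, with $m=k^2$, whose output on a uniform seed no polynomial-size circuit distinguishes from a uniform string with non-negligible advantage.

**Step 1: The encoder.** Let $k=\lfloor d^{\gamma/200}\rfloor$ and
$$\Phi(b)=P(\operatorname{sign}b)\prod_{i\le k}\min\{1,k^2|b_i|\}.$$
This map is $k^4$-Lipschitz. It equals $\mathbf w:=P(\operatorname{sign}b)$ with probability at least $1-1/k$. Apply Theorem 3.1 with
$$\lambda=k^{-5},\quad F=\lambda\Phi,\quad\tau=\lambda^2,\quad\omega=k^{12},\quad\delta=C_0/\log k,\quad n=k^{97}.$$
Let $E_d$ consist of $N=\lfloor d/(m(n+1))\rfloor$ copies of this encoder, and the identity on the remaining coordinates. Then $d^{1-\gamma}=o(Nm)$.

Choose the cutoff $\chi$ of §B.1 to be efficiently computable. Euler's method then evaluates $G^{\pm1}$. The inverse of one copy at $u$ is the fixed point of the contraction $x\mapsto(G^{\oplus m})^{-1}(u-(F(B),0))$. This proves part 1.

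**Step 2: The true denoiser recovers $\mathbf w$.** In one copy, $(\mathbf w,Y)$ is within total variation $O(1/k)$ of $(\mathbf w,Y^\circ)$, where
$$Y^\circ=\big(\lambda(\mathbf w+Z_1),\ \sqrt{1+\tau}\,Z_2\big).$$
The string $\mathbf w$ has entropy at most $k$, so I-MMSE gives $\operatorname{mmse}(\mathbf w\mid Y^\circ)\le2k$. The optimal estimator lies in $[-1,1]^m$, so also $\operatorname{mmse}(\mathbf w\mid Y)=o(m)$. By part 3 of Theorem 3.1,
$$\mathbb E\big|\lambda^{-1}\mathbb E[U^{\rm slot}\mid Y]-\mathbf w\big|^2=o(m). \tag{8}$$

**Step 3: A distinguisher.** Suppose part 2 fails for infinitely many $d$. The estimator $Y+\tau\hat s_d(Y)$ is then within mean squared distance $\tau d^{1-\gamma}$ of the true denoiser. On some copy this error is $o(\tau m)$. The copies are independent, so we can fix the inputs outside that copy without increasing the error.

By (8), the signs of the slot outputs differ from $\mathbf w$ in $o(m)$ positions on average. The same holds when the input is $Y^\circ$.

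Given any string $\mathbf w$, simulate $Y^\circ$, run the circuit, and compare one random slot sign with $\mathbf w$. If $\mathbf w$ is pseudorandom, they disagree with probability $o(1)$. If $\mathbf w$ is uniform, every estimator disagrees with probability at least $\mathbb P(\mathcal N(0,1)>1)>0.15$. This test has size polynomial in $k$, a contradiction. $\square$

### B.4 Proof of Theorem 3.4 (Global Stability)

We first prove three lemmas.

**Lemma B.2 (Rigidity).** *Let $E$ have distortion $\delta$, and let $N\ge\max\{d,C\}$ satisfy $\delta\log N\le c$. There are an orthogonal matrix $O$ and a smooth map $F$, with bounded derivatives of all positive orders, such that*
$$\operatorname{Lip}(F)\le C(\delta\log N+1/N),\qquad|E(x)-Ox-F(x)|\le C/N\quad\text{for }|x|\le N.$$

*Proof.* Let $a_\pm=E(x\pm h)-E(x)$. Since $E$ is onto, any vector $u$ with $|u|=|h|$ equals $E(p)-E(x)$ for some $p$. By polarization, $\langle u,a_\pm\rangle=\pm\langle p-x,h\rangle+O(\delta|h|^2)$. Adding the two identities gives
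$$|E(x+h)+E(x-h)-2E(x)|\le C\delta|h|. \tag{9}$$

Put $\Delta(x,h)=E(x+h)-E(x)$. Iterating (9) gives
$$|2^{-j}\Delta(x,2^jh)-\Delta(x,h)|\le C\delta j|h|.$$
The pairs $(x+h,x')$ and $(x,x'+h)$ have the same midpoint, so (9) also gives
$$|\Delta(x,h)-\Delta(x',h)|\le C\delta(|h|+|x-x'|).$$
Apply the last bound to $2^jh$, with $2^j$ comparable to $1+|x-x'|/|h|$. This yields
$$|\Delta(x,h)-\Delta(x',h)|\le C\delta|h|\log\big(2+|x-x'|/|h|\big).$$

Average over $x'=N^2Z$. The map $h\mapsto\mathbb E\,\Delta(N^2Z,h)$ has a $(C/N^2)$-Lipschitz derivative, because $DE$ is bounded. Let $S$ be its derivative at $0$. For $x,x+h$ in the ball of radius $N$ with $|h|\ge1/N$,
$$|\Delta(x,h)-Sh|\le C(\delta\log N+1/N)|h|.$$
In particular, $S$ is within $C(\delta\log N+1/N)$ of its orthogonal polar factor $O$. So $E-O$ has the stated Lipschitz bound on a maximal $1/N$-separated subset of the ball. Extend it by Kirszbraun's theorem and mollify at radius $1/N$. $\square$

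**Setup for the Next Two Lemmas.** Let $U=X+F(X)$, where $F$ is smooth as above, $\eta$-Lipschitz, and $|F(0)|\le1$. We observe
$$Y_s=sU+\sqrt s\,Z,\qquad V_r=rX+\sqrt r\,Z',$$
with independent noises.

Let $\mathsf D$ be the gradient in $x$ with the observations held fixed, and let $\mathsf D^*$ be its adjoint under the posterior. For $\kappa\in(0,1]$ define
$$\mathsf T=\kappa(\kappa+\mathsf D^*\mathsf D)^{-1},\qquad v_f=\kappa^{-1}\mathsf D\mathsf Tf,\qquad\text{so that}\quad\mathsf D^*v_f=f-\mathsf Tf.$$
The operator $\mathsf T$ is self-adjoint and Markov, with $0\le\mathsf T\le1$. Norms of functions are taken in $L^2$ of the joint law. Put
$$W_\kappa(f)=\min_g\big\{\|f-g\|^2+\kappa^{-1}\|\mathsf Dg\|^2\big\}=\langle f,f-\mathsf Tf\rangle,$$
where $g$ may depend on $x$ and on the observations. If $\bar f$ is $f$ minus its posterior mean, then
$$\operatorname{gap}(f):=\operatorname{mmse}(f)-W_\kappa(f)=\langle\bar f,\mathsf T\bar f\rangle\ge\|\mathsf T\bar f\|^2. \tag{10}$$
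For vector-valued $f$ these quantities are summed over coordinates. The spectral theorem gives
$$\tfrac12\kappa\|v_f\|^2\le W_\kappa(f)-W_{2\kappa}(f)\le\kappa\|v_f\|^2. \tag{11}$$

**Lemma B.3 (Local relaxation).** *Let $\eta\le c$ and $f\in\{X_i,U_i\}$. For $r=0$ and $q=1+s$,*
$$\|v_f-e_i/q\|\le C(\eta+\kappa)/q+Ce^{-c/\eta}/\kappa.$$
*For all $s,r\ge0$, we have $\|v_f\|\le C+Ce^{-c/\eta}/\kappa$.*

*Proof.* Conditioning on $V_r$ and rescaling $X$ reduces the second claim to the first. The reduction divides $s$ and $\kappa$ by $1+r$, and multiplies $v_f$ by $1+r$. So let $r=0$.

**Step 1: Gaussian coordinates.** In the independent coordinates $(x,z)$,
$$\mathsf D=\nabla_x-\sqrt s\,(I+DF)^\top\nabla_z.$$
For vector fields define $\mathcal Dw=\big(\mathsf D^*w,\ (\mathsf D_iw_j-\mathsf D_jw_i)_{i<j}\big)$. This first-order operator has smooth coefficients and bounded leading coefficients. By cutoff and Friedrichs mollification, $C_c^\infty$ is a core for its maximal domain.

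Let $\mathcal D_0$ correspond to $F=0$. In that case $\mathsf D$ is $\sqrt q$ times the gradient in the standard Gaussian variable $\zeta=(x-\sqrt sz)/\sqrt q$. Gaussian integration by parts gives $\|\mathcal D_0w\|^2\ge q\|w\|^2$.

Let $\mathcal N$ be the Hermite degree operator in $z$. It commutes with multiplication by $DF(x)$. Moreover $\|\nabla_zw\|=\|\mathcal N^{1/2}w\|$ and $\|\nabla_z^*w\|\le\|(\mathcal N+1)^{1/2}w\|$. Hence
$$\|(\mathcal D-\mathcal D_0)w\|^2\le3q\eta^2\langle w,(\mathcal N+1)w\rangle. \tag{12}$$
Define
$$\Theta=q\big(3\eta^2(\mathcal N+1)-\tfrac14\big)_+,\quad\mathcal Q(w)=\kappa\|w\|^2+\|\mathcal Dw\|^2,\quad\mathcal Q'(w)=\mathcal Q(w)+\langle w,\Theta w\rangle.$$
By (12), $\mathcal Q'(w)\ge\frac q4\|w\|^2$.

The field $v_f$ is a $\mathsf D$-gradient, so its curl vanishes. It therefore solves $\mathcal Q(v_f,w)=\langle\nabla f,w\rangle$ for all $w$. Let $v'$ solve the same equation with $\mathcal Q'$ in place of $\mathcal Q$.

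**Step 2: High degrees are negligible.** The operator $\mathcal D$ is a sum of three parts. One preserves the degree in $z$. The other two change it by $\pm1$ and are bounded by $C\sqrt q\,(\mathcal N+1)^{1/2}$.

For $\psi=\exp(\alpha\min\{\sqrt{\mathcal N+1},L\})$ with $\alpha\le1$ and $L\ge1$, it follows that
$$\|\psi^{\pm1}\mathcal D\psi^{\mp1}-\mathcal D\|\le C\alpha\sqrt q.$$
Since $\psi$ commutes with $\Theta$, a small absolute $\alpha$ gives
$$\tfrac12\mathcal Q'(\psi v')\le\mathcal Q'(v',\psi^2v')=\langle\psi\nabla f,\psi v'\rangle\le C\|\psi v'\|.$$
The last step uses that $\nabla f$ has degree zero. Letting $L\to\infty$ gives $\|e^{\alpha\sqrt{\mathcal N+1}}v'\|\le C/q$.

The operator $\Theta$ vanishes on degrees below $c/\eta^2$, so $\|\Theta v'\|\le Ce^{-c/\eta}$. Since $\mathcal Q(v_f-v',w)=\langle\Theta v',w\rangle$, we obtain $\|v_f-v'\|\le Ce^{-c/\eta}/\kappa$.

**Step 3: Comparison with the Gaussian solution.** The constant field $w_0=e_i/q$ satisfies $\Theta w_0=0$, $\mathcal D_0w_0=(\zeta_i/\sqrt q,0)$ and $\langle\mathcal D_0w_0,\mathcal D_0w\rangle=\langle e_i,w\rangle$. Therefore
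$$\mathcal Q'(v'-w_0,w)=\langle\nabla f-e_i-\kappa w_0,w\rangle-\langle(\mathcal D-\mathcal D_0)w_0,\mathcal Dw\rangle-\langle\mathcal D_0w_0,(\mathcal D-\mathcal D_0)w\rangle.$$
The first term is at most $(\eta+\kappa)\|w\|$. The second is at most $C\eta q^{-1/2}\|\mathcal Dw\|$, by (12). The third is at most $\eta\|w\|$, after one integration by parts in $z$. Taking $w=v'-w_0$ gives $\|v'-w_0\|\le C(\eta+\kappa)/q$. $\square$

**Lemma B.4 (No isolated clusters).** *Let $d\ge C$, $\kappa=d^{-800}$ and $\eta\le c/\log d$. Then $\operatorname{gap}(U)\le d^{-72}$ for $r=0$ and all $s\le d^{10}$.*

*Proof.* Choose $c$ so small that the factor $e^{-c/\eta}$ in Lemma B.3 is at most $\kappa^2$.

**Step 1: Truncation.** Condition the prior on $|X|\le d$, and define $\mathsf T$ through the Dirichlet form on this ball. For $f\in\{X_i,U_i\}$, this changes $\operatorname{mmse}(f)$, $W_\kappa(f)$ and $W_{2\kappa}(f)$ by $O(e^{-d})$, uniformly in $(s,r)$.

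To see one direction, restrict a minimizer to the ball. For the other, note that minimizers on the ball are bounded by $\sup|f|\le3d$. Multiply them by a Lipschitz cutoff equal to $1$ on $|x|\le d-1$, and use $\mathbb P(|X|>d-1)\le e^{-cd^2}$. No cutoff is needed for the MMSE.

We work with the truncated prior from now on. By (11) and Lemma B.3, it still satisfies $\|v_f\|\le C$. In addition, $|f-\mathsf Tf|\le6d$.

**Step 2: Exact derivatives.** Write $\|h\|_{\mathsf T}^2=\langle h,\mathsf Th\rangle$. We claim that
$$\partial_sW_\kappa(f)=-\sum_a\|\nabla U_a\cdot v_f\|_{\mathsf T}^2,\qquad\partial_rW_\kappa(f)=-\sum_i\|\nabla X_i\cdot v_f\|_{\mathsf T}^2. \tag{13}$$

Let $\nu$ be the prior. For a positive weight $\mu$, put
$$\Psi(\mu)=\min_g\int\big((f-g)^2+\kappa^{-1}|\nabla g|^2\big)\mu\,d\nu.$$
Then $W_\kappa(f)=\mathbb E\Psi(\mu)$, where
$$\mu=\exp\big(y\cdot U-\tfrac s2|U|^2+y'\cdot x-\tfrac r2|x|^2\big),$$
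and $y\sim\mathcal N(0,sI)$, $y'\sim\mathcal N(0,rI)$ are independent. On the ball, $\Psi(\mu)$ is smooth in all parameters, and its derivatives grow at most exponentially in $(y,y')$.

Replace $\mu$ by $(1+th)\mu$ for a smooth $h$, and write $g=\mathsf Tf+\varphi$. The Euler equation for $\mathsf Tf$, tested with $h\varphi$, shows that the term linear in $\varphi$ is $-2t\int\varphi\,(\nabla h\cdot v_f)\,\mu\,d\nu$. Minimizing over $\varphi$, the coefficient of $t^2$ in $\Psi((1+th)\mu)$ is
$$-\int(\nabla h\cdot v_f)\,\mathsf T(\nabla h\cdot v_f)\,\mu\,d\nu.$$
Now $\partial_s\mathbb E\Psi=\mathbb E(\partial_s+\frac12\Delta_y)\Psi$. Since $(\partial_s+\frac12\Delta_y)\mu=0$, only the second variations in the directions $h=U_a$ remain. This proves the first identity in (13). The second has the same proof.

**Step 3: Approximate symmetry.** For $f=X_i$ and $f'=U_a$, set
$$\mathbf j=(f-\mathsf Tf)\,v_{f'}-(f'-\mathsf Tf')\,v_f.$$
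Using $\mathsf D^*v_f=f-\mathsf Tf$ and $\mathsf D\mathsf Tf=\kappa v_f$, the product rule gives
$$\mathsf D^*\mathbf j=\nabla f'\cdot v_f-\nabla f\cdot v_{f'}.$$
Moreover $\|\mathsf D^*\mathbf j\|_{\mathsf T}^2\le\kappa\|\mathbf j\|^2\le C\kappa d^2$.

Thus the two $d\times d$ arrays whose squared norms are $-\partial_sW_\kappa(X)$ and $-\partial_rW_\kappa(U)$ differ by at most $Cd^2\sqrt\kappa$ in norm. Let $s_1=d^{10}+1$ and $r_1=d^{160}$. Since $0\le W_\kappa\le Cd$, each squared norm has integral at most $Cdr_1$ over $[0,s_1]\times[0,r_1]$. Cauchy–Schwarz gives
$$\int_0^{s_1}\!\!\int_0^{r_1}\big|\partial_sW_\kappa(X)-\partial_rW_\kappa(U)\big|\,dr\,ds\le Cd^{5/2}r_1^{3/2}\kappa^{1/2}\le d^{-150}. \tag{14}$$

**Step 4: The area argument.** By I-MMSE, the form $\operatorname{mmse}(U)\,ds+\operatorname{mmse}(X)\,dr$ is the differential of $2I(X;Y_s,V_r)$. By (14) and Green's theorem, the form $W_\kappa(U)\,ds+W_\kappa(X)\,dr$ has circulation at most $d^{-150}$ around the rectangle. Subtract the two forms. Since gaps are nonnegative,
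$$\int_0^{s_1}\operatorname{gap}_{s,0}(U)\,ds\le\int_0^{r_1}\operatorname{gap}_{0,r}(X)\,dr+\int_0^{s_1}\operatorname{gap}_{s,r_1}(U)\,ds+d^{-150}.$$

At $s=0$ the untruncated posterior is Gaussian, so $\operatorname{gap}_{0,r}(X)\le d\kappa/(1+r)^2+O(de^{-d})$. At $r=r_1$ we have $\operatorname{gap}(U)\le\operatorname{mmse}(U)\le Cd/r_1$. The right side is therefore at most $Cd^{-149}$.

Finally, $W_\kappa(U)$ decreases in $s$, while $|\partial_s\operatorname{mmse}(U)|\le\mathbb E|U|^4\le Cd^2$. Hence $\operatorname{gap}_{s',0}\ge\operatorname{gap}_{s,0}-Cd^2(s'-s)$ for $s'\ge s$. Integrating gives $\operatorname{gap}_{s,0}(U)^2\le Cd^{-147}$ for $s\le d^{10}$. Step 1 transfers this bound to the Gaussian prior. $\square$

**Proof of Theorem 3.4.** Put $s=1/\tau$ and $q=1+s$, so that $(1+\tau)J_\tau=q\operatorname{Cov}(U\mid Y)$. We allow $\eta$ to be multiplied by an absolute constant.

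**Step 1: Perturbations of the identity.** Suppose $U=X+F(X)$ as above and $s\le d^{10}$. Since $\bar U_i=\mathsf D^*v_{U_i}+\mathsf T\bar U_i$,
$$\operatorname{Cov}(U,U_i\mid Y)=\mathbb E\big[(I+DF)v_{U_i}\mid Y\big]+\mathbb E\big[\bar U\,\mathsf T\bar U_i\mid Y\big].$$
By Lemma B.3, the first term is within $C\eta/q$ of $e_i/q$ in $L^2$. The squared $L^2$ norms of the second terms sum to at most
$$\|\bar U\|_4^2\,\|\mathsf T\bar U\|_4^2\le\|\bar U\|_4^2\,\|\mathsf T\bar U\|_2^{2/3}\|\bar U\|_8^{4/3}\le Cd^{5/3}d^{-24}.$$
Here we used that $\mathsf T$ contracts $L^8$, together with (10) and Lemma B.4. After multiplication by $q^2$, this is at most $1/d\le\eta^2d$. The bound follows in this case.

**Step 2: General encoders with $\tau\ge d^{-10}$.** For four replicas,
$$\mathbb E\|(1+\tau)J_\tau-I\|_F^2=\mathbb E\varphi,\qquad\varphi=\Big\langle\tfrac q2(U^1-U^2)^{\otimes2}-I,\ \tfrac q2(U^3-U^4)^{\otimes2}-I\Big\rangle.$$
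Apply Lemma B.2 with $N=d^{30}$. After a rigid motion, $E(0)=0$ and $O=I$. With $\widetilde U=X+F(X)$, Gaussian tail bounds give $\|U-\widetilde U\|_4\le C/N$.

The two laws of $(X,Y)$ therefore have KL divergence at most $Cd^{10}/N^2$. By the chain rule, the laws of $(Y,X^1,\dots,X^4)$ have at most four times that divergence. Each $X^j$ is standard Gaussian, so $\|\varphi\|_2\le Cd^{22}$ under both laws. By (2) and Hölder's inequality, replacing $U$ by $\widetilde U$ changes $\mathbb E\varphi$ by at most $Cd^{27}/N\le1/d$. Step 1 now applies.

**Step 3: Smaller noise.** For $\tau<d^{-10}$, reveal $V_r$ with $1+r=d^{-10}/\tau$. Given $V_r$, rescaling produces an instance with the same distortion and noise variance $d^{-10}$. By Step 2, $\mathbb E\varphi\le C\eta^2d$ when the replicas are drawn given $(Y,V_r)$. The change in the factor $1+\tau$ is at most $d^{-10}$ and is absorbed in this bound.

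The divergence from the law in which the replicas are drawn given $Y$ alone is
$$4I(X;V_r\mid Y)\le2r\,\mathbb E|X-E^{-1}(Y)|^2\le8r\tau d\le8d^{-9}.$$
Under both laws each $(Y-U^j)/\sqrt\tau$ is standard Gaussian, so $\|\varphi\|_2\le Cd^2$. By (2), the two expectations differ by at most $Cd^{-5/2}$.

This proves the first assertion for all $\tau$. The other two follow from (1) and the triangle inequality. $\square$

### B.5 Proof of Proposition 3.5 (Optimality)

For part 1, fix $\tau$ and let $\widehat U$ be the optimal denoiser at that level. The function
$$\phi(t)=\mathbb E\big|U-\widehat U(U+\sqrt tZ)\big|^2$$
dominates $\mathrm{MMSE}(t)$, with equality at $t=\tau$. Their derivatives therefore agree there. Differentiating the noise density gives
$$\phi'(\tau)=\tfrac12\,\mathbb E\Big[\big|Z-\mathbb E[Z\mid Y]\big|^2\big(|Z|^2-d\big)\Big]\le Cd\cdot\sqrt{2d}.$$

For part 2, apply Lemma B.2 with $N=\max\{d,C\}$. For any unit vector $u$, the Gaussian Poincaré inequality shows that $\langle u,E(X)-OX\rangle$ has standard deviation at most $C(\delta\log N+1/N)\le\frac14$. Hence $\operatorname{Var}\langle u,E(X)\rangle\ge\frac9{16}$. $\square$
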